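\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[square,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\Sn}{\mathbb{S}_n}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Entropy of the Shuffle Determines the Optimal Rate\\ in Finite-Sum Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much an adversary can slow down finite-sum minimax optimization by reordering the data, when the optimizer is free to defend itself. In every epoch, the adversary draws a permutation of the $n$ components from a distribution whose entropy is at most $H$ below the maximum. Thus $H=0$ is \emph{Random Reshuffling} and $H=\log n!$ is \emph{Adversarial Shuffling}. The optimizer may keep $B$ components in a replay buffer. For smooth convex-concave components whose average is strongly convex-strongly concave with condition number $\kappa$, we show that the optimal number of epochs is
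\[
\widetilde\Theta\Big(\frac{\kappa}{\sqrt{\neff}}\,\log\frac1\varepsilon\Big),\qquad \neff=\max\Big\{1,\;B,\;\frac{n}{1+H}\Big\},
\]
once $\kappa$ exceeds $\sqrt{\neff}$ by a logarithmic factor. For smaller $\kappa$, $\widetilde O(\log(1/\varepsilon))$ epochs suffice. The lower bound covers every randomized first-order method with polynomially many queries and unlimited memory for their answers. The upper bound is attained by an inexact proximal point method, and it extends to nonconvex-nonconcave components when $H\ge n^{1/3}$. In particular, with convex-concave components, Random Reshuffling admits the same $\widetilde O((n+\sqrt n\,\kappa)\log(1/\varepsilon))$ gradient complexity as variance reduction with independent samples. At the other extreme, an attack costing one nat per data point reduces every bufferless method to the speed of full-batch extragradient.
\end{abstract}

\section{Introduction}
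\label{sec:intro}
Adversarial training, policy evaluation and generative modeling all lead to games whose payoff is an average over a dataset:
\begin{equation}
\label{p:minimax}
\min_{x\in\bR^{d_x}}\max_{y\in\bR^{d_y}}F(x,y),\qquad F=\frac1n\sum_{i=1}^n f_i .
\end{equation}
The reason to process the components one at a time is that a pass over a large dataset can be worth many full gradient steps. When $F$ is strongly convex-strongly concave with condition number $\kappa$, full-batch extragradient needs on the order of $\kappa\log(1/\varepsilon)$ passes. Variance-reduced methods that draw independent samples need only $\widetilde O((1+\kappa/\sqrt n)\log(1/\varepsilon))$ \citep{PB16,AM22}.

An optimizer, however, seldom draws its own samples. It receives them from a data pipeline, one permutation per epoch. \citet{Shu21} showed experimentally that tampering with these permutations can derail training without altering a single data point. \citet{DSM22} analyzed Gradient Descent Ascent (GDA) and the Proximal Point Method (PPM) under several models of the pipeline, of which two are extreme.

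\textbf{Random Reshuffling} (RR): The permutations are independent and uniform.

\textbf{Adversarial Shuffling} (AS): Each permutation is chosen by an adversary who knows the data and the past iterates.

They bound the squared error after $K$ epochs by $\widetilde O(e^{-K/5\kappa^2}+1/nK^2)$ under RR and by $\widetilde O(e^{-K/5\kappa^2}+1/K^2)$ under AS, and interpret the missing factor $n$ as the effect of the attack. These are statements about two particular algorithms. An optimizer that sums the gradients over each epoch converges linearly in any order, so the term $1/K^2$ is avoidable. This leaves open which part of the damage \emph{no} optimizer can avoid, how far from uniform the shuffle must be to inflict it, and how much a replay buffer helps.

\subsection{Contributions}
\label{sec:contri}
We measure an attack by the entropy $H$ that it removes from each permutation, and give the optimizer a buffer of $B$ components. A single quantity then answers all three questions:
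\begin{equation}
\label{eq:neff}
\neff=\max\Big\{1,\;B,\;\frac n{1+H}\Big\}.
\end{equation}
Up to logarithmic factors, the optimal number of epochs is that of an honestly shuffled dataset of size $\neff$.

\textbf{A defense for every attack budget:}
We show that an attacked epoch contains about $n/(1+H)$ samples that behave like clean ones, and that the optimizer can extract them by reading a random arithmetic progression of positions (Lemma~\ref{lem:decimation}). This leads to a method that needs $\widetilde O((1+\kappa/\sqrt{\neff})\log(1/\varepsilon))$ epochs (Theorem~\ref{thm:upper}). It does not need to know $H$.

\textbf{A matching lower bound for all optimizers:}
We construct games and attacks on which every randomized first-order method needs $\widetilde\Omega(\kappa\log(1/\varepsilon)/\sqrt{\neff})$ epochs (Theorem~\ref{thm:lower}). We make no span assumption and do not restrict step-sizes, memory or the norm of the queries. Standard finite-sum constructions hide information in a few components, and in our model they lead only to $\kappa/\neff$. Ours encodes the solution in a slight bias shared by all components, which the adversary can cancel on half an epoch at a cost that is \emph{quadratic} in the bias.

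As far as we know, the results are new even for $H=B=0$. The guarantees that we are aware of for shuffled methods on this problem class require at least on the order of $\kappa$ epochs, whereas the optimal number is $\widetilde\Theta(\kappa/\sqrt n)$ per constant factor of accuracy. Appendix~\ref{app:lit} reviews the literature and identifies the tools that we borrow.

\section{Notation and Preliminaries}
\label{sec:notation}
We write $z=(x,y)\in\bR^d$ and use $|\cdot|$ for Euclidean and operator norms. The uniform distribution on the set $\Sn$ of permutations of $[n]$ is $U$. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. A tilde hides powers of the logarithms of $n$, $\kappa$, the number of epochs and the number of queries. Following \citet{DSM22}, let
\[
\omega_i=(\nabla_xf_i,-\nabla_yf_i),\qquad \nu=\frac1n\sum_{i=1}^n\omega_i .
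\]
\begin{assumption}[Smoothness]
\label{as:smooth}
Every $\omega_i$ is $l$-Lipschitz.
\end{assumption}
\begin{assumption}[Strong Convexity-Strong Concavity]
\label{as:scsc}
$F$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$ ($\mu$-SC-SC).
\end{assumption}
\begin{assumption}[Convex-Concave Components]
\label{as:cc}
Every $f_i$ is convex in $x$ and concave in $y$.
\end{assumption}
We set $\kappa=l/\mu$. Under the first two assumptions, $\ip{\nu(z)-\nu(z')}{z-z'}\ge\mu|z-z'|^2$ for all $z,z'$, and the solution $z^*$ of \eqref{p:minimax} is the only root of $\nu$ \citep[Lemma 1]{DSM22}. Under Assumption~\ref{as:cc}, each $\omega_i$ satisfies the same inequality with $\mu=0$. Our upper bounds use only these operator properties, so they also apply to strongly monotone multiplayer games.

\section{Analysis under Entropy-Bounded Attacks}
\label{sec:upper}
\subsection{Setting}
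\label{sec:setting}
\textbf{Learners:} In epoch $k\in[K]$, the components are served in the order $\tau_k(1),\dots,\tau_k(n)$. A \emph{learner with buffer size $B$} has $B$ slots, initially empty, and may copy the component being served into any slot. A \emph{query} returns the value and the gradient, at any point, of the component being served or of one in the buffer. The learner may be randomized, sees the indices, remembers all answers, and has unlimited computing power. It is given a starting point $z_0$ and finally returns a point $\hat z$. Shuffled versions of GDA, extragradient, Adam and SVRG are learners with $B=0$. A shuffle buffer of size $B$ placed in front of any of them is a learner with buffer size $B$.

\textbf{Attacks:} Before epoch $k$, the adversary sees the components and the entire past, including the coins that the learner has already tossed. It selects a distribution $P_k$ on $\Sn$ with
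\begin{equation}
\label{eq:budget}
\KL(P_k\,\|\,U)=\log n!-\mathrm{Entropy}(P_k)\le H ,
\end{equation}
and $\tau_k$ is drawn from $P_k$, independently of the learner's future coins. We call this an \emph{$H$-attack}. The cases $H=0$ and $H=\log n!$ are RR and AS. An adversary who picks one of $N$ candidate permutations, each of them marginally uniform, has $P_k\le N/n!$ pointwise and satisfies \eqref{eq:budget} with $H=\log N$. This covers trying $N$ random seeds, and applying $r$ chosen transpositions to an honest shuffle ($N\le n^{2r}$). The budget also measures stealth: the left side of \eqref{eq:budget} is the expected log-likelihood ratio that one epoch offers to an auditor who knows the attack.

\subsection{Analysis of the Decimated Proximal Point Method}
\label{sec:dppm}
The defense rests on the following fact about permutations.
\begin{lemma}[Decimation]
\label{lem:decimation}
Let $\KL(P\,\|\,U)\le H$, let $A_1,\dots,A_b\subseteq[n]$ be disjoint, and let $E_r\subseteq\Sn$ be an event determined by the restriction $\tau|_{A_r}$. Then
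\[
\frac1b\sum_{r=1}^bP(E_r)\le\frac{2H}b+\frac2b\sum_{r=1}^bU(E_r).
\]
\end{lemma}
Thus a procedure that usually succeeds on $T\ll n/(1+H)$ honest samples also usually succeeds on a randomly chosen subsequence of an attacked epoch. The learner can therefore obtain a sample $i_1,\dots,i_T$ within one epoch in two ways.
\begin{itemize}
\item \emph{By decimation.} Put $b=\lfloor n/T\rfloor$, draw $r$ uniformly from $[b]$, and use the components in positions $r,r+b,\dots,r+(T-1)b$ as they arrive. This needs no buffer.
\item \emph{By replay}, if $T\le B$. Draw $T$ independent uniform positions and store the components served there. Whatever the permutation is, their indices are independent and uniform.
\end{itemize}
The \emph{Decimated Proximal Point Method} (DPPM, Algorithm~\ref{algo}) uses these samples to solve proximal subproblems by variance-reduced GDA. It then checks the result against the exact operator $\nu$, which one epoch evaluates regardless of the order.

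\begin{algorithm}[t]
\caption{DPPM}
\label{algo}
\SetKwInOut{Input}{Input}
\Input{Initialization $z_0$, sample size $T$, sampling mode (decimation or replay)}
$J\leftarrow\lceil\log_2(16n)\rceil$, \ $M\leftarrow1000J$, \ $w\leftarrow z_0$\\
\For{each round}{
 \eIf{$T<M^2$}{
  $\lambda\leftarrow2l$, \ $a\leftarrow w-\nu(w)/\lambda$ \hfill(one epoch)\\
 }{
  $\lambda\leftarrow Ml/\sqrt T$, \ $\alpha\leftarrow1/(l\sqrt T)$, \ $a\leftarrow w$\\
  \For{each stage $s=0,\dots,J-1$}{
   Compute $\nu(a)$; set $R\leftarrow2^{-s}|\nu(w)|/\lambda$ and $u_0\leftarrow a$ \hfill(one epoch)\\
   Sample $i_1,\dots,i_T$, and for $t\in[T]$ set \hfill(one epoch)\\
   \quad$u_t\leftarrow\mathrm{Proj}_{\{|u-a|\le R\}}\big(u_{t-1}-\alpha[\omega_{i_t}(u_{t-1})-\omega_{i_t}(a)+\nu(a)+\lambda(u_{t-1}-w)]\big)$\\
   $a\leftarrow u_T$\\
  }
 }
 Compute $\nu(a)$ \hfill(one epoch)\\
 \lIf{$|\nu(a)+\lambda(a-w)|\le\frac\lambda2|a-w|$}{$w\leftarrow w-\nu(a)/\lambda$}
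}
Return $\hat z=w$ when the epochs run out
\end{algorithm}

\begin{theorem}[Convergence of DPPM]
\label{thm:upper}
Let Assumptions~\ref{as:smooth} and~\ref{as:scsc} hold, and let $H\ge0$ and $0\le B\le n$. Put $m=\neff$ if Assumption~\ref{as:cc} holds, and otherwise put
\[
m=\max\big\{1,\;B,\;\min\{n/(1+H),\,n^{2/3}\}\big\}.
\]
Run DPPM with $T=\lfloor m/(9J)\rfloor$, sampling by replay if $m=B$ and by decimation otherwise. For every $H$-attack and every $K\ge1$,
\[
\bE|\hat z-z^*|^2\le2\exp\Big(-\frac{cK}{\log^{5/2}(2n)}\min\Big\{1,\frac{\sqrt m}\kappa\Big\}\Big)|z_0-z^*|^2 .
\]
The method makes at most $n$ queries per epoch and stores $O(1)$ vectors of $\bR^d$ besides its buffer.
\end{theorem}
\begin{proof}[Proof outline]
The details are in Appendix~\ref{app:upper}. With clean samples, each stage halves the radius of a ball containing the proximal point of $w$, except with probability $O(1/M)$. Lemma~\ref{lem:decimation} transfers this guarantee to an attacked epoch. Hence a round passes the final test with probability at least $1/2$. A round that passes reduces $|w-z^*|^2$ by a fraction $\min\{\mu/\lambda,3/8\}$, and a round that fails changes nothing.
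\end{proof}

\textbf{Comparison with GDA and PPM:} The bounds of \citet{DSM22} guarantee a reduction of the error only after on the order of $\kappa^2$ epochs, under both RR and AS. Under the same assumptions, Theorem~\ref{thm:upper} gives linear convergence, with $\widetilde O(1+\kappa/n^{1/3})$ epochs per constant factor under RR. The same rate holds for all $H\le n^{1/3}$. For $H\ge n^{1/3}$ we have $m=\neff$ even without Assumption~\ref{as:cc}.

\textbf{Comparison with uniform sampling:} For $H=B=0$ and convex-concave components, DPPM uses $\widetilde O((n+\sqrt n\,\kappa)\log(1/\varepsilon))$ gradients. Up to logarithms, this is the complexity of the with-replacement methods of \citet{PB16} and \citet{AM22}.

\textbf{Unknown budget:} No round increases $|w-z^*|$, whatever the value of $T$. The learner can therefore cycle through both sampling modes and all admissible powers of two for $T$. One of these choices is within a factor of two below the prescribed one, or coincides with the full-batch branch. The theorem then holds for all $H$ simultaneously, at the price of one more factor of $\log(2n)$.

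\section{A Lower Bound for All Learners}
\label{sec:lower}
We now show that no defense improves on Theorem~\ref{thm:upper} with $m=\neff$ by more than logarithmic factors.
\begin{theorem}[Optimality]
\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $n$ be even, $0\le B\le n/4$, $H\ge0$ and $K,Q\ge1$. Put $\Lambda=\log(\kappa nKQ)$ and suppose that $\kappa\ge C\Lambda\sqrt{\neff}$. For every learner with buffer size $B$ that runs for $K$ epochs and makes at most $Q$ queries in total, there exist $l$-smooth, $\mu$-SC-SC components in dimension at most $(\kappa nKQ)^C$, with $z^*\neq z_0$, and an $H$-attack such that, with probability at least $2/3$,
\[
|\hat z-z^*|\ge\frac12\exp\Big(-C\Lambda^2\,\frac{\sqrt{\neff}}{\kappa}\,K\Big)|z_0-z^*| .
\]
The attack draws its permutations independently across epochs and never observes the learner.
\end{theorem}
\begin{proof}[Proof outline]
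The details are in Appendix~\ref{app:lower}. The coordinates of $z$ are the vertices of a layered graph in which every vertex has two successors, and the two players own alternate layers. Each component assigns a Gaussian weight to every edge. The weights of an edge average to $\theta\approx\neff^{-1/2}$ if it lies on a secret path, and to exactly zero otherwise. The solution is supported on this path and decays along it at a rate of about $1/(\theta\kappa)$ per layer.

In each half-epoch, the adversary serves components on which the next $W\approx\Lambda$ edges of the path have no bias. This costs about $W\theta^2n\le H$ nats. The components in the buffer still carry the bias, but $\theta^2B$ is too small for it to identify the path. The learner is left with $2^W$ candidate continuations, and the edge terms are built so that one query inspects only $O(\kappa^2)$ vertices per layer. It therefore advances by at most $2W$ layers per epoch.
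\end{proof}

\textbf{Comparison with the upper bound:} Reaching $|\hat z-z^*|\le\varepsilon|z_0-z^*|$ with probability $1/2$ requires $K\ge c\,\kappa\log(1/(2\varepsilon))/(\Lambda^2\sqrt{\neff})$. Together with Theorem~\ref{thm:upper}, this gives the complexity stated in the abstract for $\varepsilon\le1/4$, all $H\ge0$ and all $B\le n/4$. Without Assumption~\ref{as:cc}, the two theorems still match whenever $H\ge n^{1/3}$ or $B\ge n/(1+H)$.

\textbf{Effectiveness of data ordering attacks:} Up to logarithmic factors, and for $\kappa\ge\sqrt n$, an attack with $1\le H\le n$ slows the best bufferless learner by a factor $\sqrt H$. The damage saturates at $H=n$, which is a vanishing fraction of the entropy $\log n!$ of a shuffle. From there on, full-batch extragradient is optimal. For $\kappa\le\sqrt n$, every attack with $H\le n/\kappa^2$ can be made harmless.

\textbf{Effectiveness of replay buffers:} A buffer smaller than $n/(1+H)$ does not improve the optimal rate. Against AS, a buffer of size $B$ gains a factor $\sqrt B$ and no more, however its contents are selected and even if each stored component is queried polynomially often.

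\section{Conclusion}
\label{sec:conclusion}
An attack that removes $H$ nats from every shuffle has the same effect on the optimal number of epochs as shrinking the dataset to $n/(1+H)$ points, and a buffer puts a floor of $B$ under this size. The result has three limitations. The upper and lower bounds differ by logarithmic factors, and we have not optimized the constants. For nonconvex-nonconcave components with $H<n^{1/3}$ and a small buffer, a polynomial gap remains. Finally, our model treats a permutation that is drawn once and then reused as fully adversarial, so the theorems do not determine the complexity of single shuffling.

\newpage
\appendix
\section{Useful Lemmas}
\label{app:lemmas}
We start with a Brascamp--Lieb inequality on the symmetric group. It is due to \citet{CLL06} for singletons, and the version for blocks belongs to the framework of \citet{BCLM11}. We include the semigroup proof.
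\begin{lemma}[Functions of disjoint positions]
\label{lem:bl}
Let $A_1,\dots,A_b\subseteq[n]$ be disjoint and let $\phi_r:\Sn\to(0,\infty)$ depend only on $\tau|_{A_r}$. Then $\bE_U\prod_r\sqrt{\phi_r}\le\prod_r\sqrt{\bE_U\phi_r}$.
\end{lemma}
\begin{proof}
With $\pi$ ranging over all transpositions, define
\[
(\mathcal L\phi)(\tau)=\sum_\pi[\phi(\tau\circ\pi)-\phi(\tau)]=\sum_\pi[\phi(\pi\circ\tau)-\phi(\tau)] .
\]
The sums agree because the transpositions form a conjugacy class. The second form shows that $\mathcal L$ preserves the space of functions of $\tau|_{A_r}$. Hence $\phi_r^t=e^{t\mathcal L}\phi_r$ is a positive function of $\tau|_{A_r}$. It tends to $\bE_U\phi_r$ as $t\to\infty$, since $\mathcal L$ generates an irreducible symmetric Markov chain. Let $\Phi^t=\prod_r\sqrt{\phi^t_r}$ and $\varrho_{r,\pi}=\phi_r^t(\tau\circ\pi)/\phi_r^t(\tau)$. A transposition of positions meets at most two of the sets $A_r$, so at most two of the ratios $\varrho_{r,\pi}$ differ from one. By the AM-GM inequality,
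\begin{align*}
\frac{d}{dt}\bE_U\Phi^t&=\sum_\pi\bE_U\Big[\Phi^t\cdot\frac12\sum_r(\varrho_{r,\pi}-1)\Big]
\ge\sum_\pi\bE_U\Big[\Phi^t\Big(\prod_r\sqrt{\varrho_{r,\pi}}-1\Big)\Big]\\
&=\sum_\pi\bE_U[\Phi^t(\tau\circ\pi)-\Phi^t(\tau)]=0 .
\end{align*}
Comparing $t=0$ with $t\to\infty$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decimation}]
The Donsker--Varadhan inequality states that $\bE_Pf\le\KL(P\|U)+\log\bE_Ue^f$. Apply it to $f=\frac12\sum_r1_{E_r}$, and apply Lemma~\ref{lem:bl} to $\phi_r=\exp(1_{E_r})$:
\[
\frac12\sum_rP(E_r)\le H+\frac12\sum_r\log\big(1+(e-1)U(E_r)\big)\le H+\sum_rU(E_r).\qedhere
\]
\end{proof}

The next lemma is the basic estimate for the inexact proximal step of \citet{SoSv99}.
\begin{lemma}[Accepted rounds contract]
\label{lem:hpe}
Let $\lambda>0$, suppose that $|\nu(a)+\lambda(a-w)|\le\frac\lambda2|a-w|$, and put $w^+=w-\nu(a)/\lambda$. Then $|w^+-z^*|^2\le(1-\min\{\mu/\lambda,3/8\})|w-z^*|^2$.
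\end{lemma}
\begin{proof}
The hypothesis says that $|w^+-a|\le|w-a|/2$. Therefore
\begin{align*}
|w^+-z^*|^2-|w-z^*|^2&=|w^+-a|^2-|w-a|^2-\frac2\lambda\ip{\nu(a)}{a-z^*}\\
&\le-\frac34|w-a|^2-\frac{2\mu}\lambda|a-z^*|^2 .
\end{align*}
It remains to use $|w-z^*|^2\le2|w-a|^2+2|a-z^*|^2$.
\end{proof}

\section{Analysis of DPPM}
\label{app:upper}
\subsection{One Stage with Clean Samples}
Suppose that $T\ge M^2$, so that $\lambda\le l$. Fix $w$ and define $G(u)=\nu(u)+\lambda(u-w)$. This operator is $\lambda$-strongly monotone and $2l$-Lipschitz. We denote its root by $\bar z$.
\begin{lemma}
\label{lem:stage}
Consider a stage with $|a-\bar z|\le R$, and suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $i_1,\dots,i_T$ are independent and uniform;
\item[(ii)] they are sampled uniformly without replacement, and $T\le n^{2/3}$;
\item[(iii)] they are sampled uniformly without replacement, and Assumption~\ref{as:cc} holds.
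\end{enumerate}
Then $\bP(|u_T-\bar z|>R/2)\le124/M$.
\end{lemma}
\begin{proof}
We may assume that $R>0$. Define
\[
G_i(u)=\omega_i(u)-\omega_i(a)+\nu(a)+\lambda(u-w),\qquad\varphi_i(u)=\ip{G_i(u)-G(u)}{u-\bar z}.
\]
Note that $\sum_i\varphi_i=0$. The map $G_i-G$ is $2l$-Lipschitz and vanishes at $a$. On the ball $|u-a|\le R$ we thus have $|G_i-G|\le2lR$, $|u-\bar z|\le2R$ and $|G_i|\le6lR$. On this ball, $\varphi_i$ is bounded by $4lR^2$ and is $6lR$-Lipschitz.

\textbf{Step 1: One-step recursion.} The ball contains $\bar z$, so projecting does not increase the distance to $\bar z$. By strong monotonicity of $G$,
\begin{equation}
\label{eq:rec}
|u_t-\bar z|^2\le(1-2\alpha\lambda)|u_{t-1}-\bar z|^2-2\alpha\varphi_{i_t}(u_{t-1})+36\alpha^2l^2R^2 .
\end{equation}

\textbf{Step 2: Bounding the bias.} We claim that $|\bE\varphi_{i_t}(u_{t-1})|\le12\alpha l^2R^2$. In case (i) the expectation is zero. In case (ii), the law of $i_t$ given the earlier indices is within total variation distance $T/n$ of the uniform law on $[n]$. Since $T/n\le T^{-1/2}=\alpha l$, the bias is at most $8\alpha l^2R^2$.

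In case (iii) we use the coupling of \citet{NJN19}. Write $i_t=\tau(t)$ for a uniform permutation $\tau$. Let $i\in[n]$ be uniform and independent of $\tau$, and obtain $\tau'$ from $\tau$ by exchanging the values $i$ and $\tau(t)$. Given $i$, the permutation $\tau'$ is uniform among those with $\tau'(t)=i$, so $\tau'$ is uniform. Let $u'_{t-1}$ be the iterate generated by $\tau'$. Then
\[
\bE\varphi_{i_t}(u_{t-1})=\bE\varphi_i(u'_{t-1}),\qquad\bE\varphi_i(u_{t-1})=0 .
\]
The first $t-1$ entries of $\tau$ and $\tau'$ differ in at most one position. At that position the two runs separate by at most $2\alpha lR$, because $|G_j-G_{j'}|\le2lR$ on the ball for all $j,j'$. All later steps apply the same map to both runs. This map is nonexpansive, since $G_j$ is $\lambda$-strongly monotone and $2l$-Lipschitz and
\[
1-2\alpha\lambda+4\alpha^2l^2=1-(2M-4)/T\le1 .
\]
Hence $|u_{t-1}-u'_{t-1}|\le2\alpha lR$, and the Lipschitz bound on $\varphi_i$ proves the claim.

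\textbf{Step 3: Unrolling.} We have $\alpha\lambda=M/T\le1/2$ and $\alpha^2l^2=1/T$. Taking expectations in \eqref{eq:rec} gives $\bE|u_t-\bar z|^2\le(1-2M/T)\,\bE|u_{t-1}-\bar z|^2+60R^2/T$. Consequently
\[
\bE|u_T-\bar z|^2\le(e^{-2M}+30/M)R^2\le31R^2/M ,
\]
and Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\textbf{Step 1: One stage under attack.} Suppose that $T\ge M^2$. Condition on the past at the start of a sampling epoch $k$, which fixes $w,a,R$ and $P_k$, and suppose that $|a-\bar z|\le R$. We say that the stage fails if $|u_T-\bar z|>R/2$. Under replay, Lemma~\ref{lem:stage}(i) bounds the failure probability by $124/M\le1/(2J)$.

Under decimation we have $m\le n/(1+H)$, so $b=\lfloor n/T\rfloor\ge8J(1+H)$. Let $E_r$ be the set of permutations for which the stage fails with offset $r$. These events depend on disjoint sets of positions. By the definition of $m$, case (ii) or (iii) of Lemma~\ref{lem:stage} applies under $U$, so $U(E_r)\le124/M$. The offset is independent of $\tau_k$. By Lemma~\ref{lem:decimation}, the failure probability is at most
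\[
\frac{2H}b+\frac{248}M\le\frac1{4J}+\frac1{4J}=\frac1{2J}.
\]

\textbf{Step 2: A round is accepted with conditional probability at least $1/2$.} If $T<M^2$, then $\nu(a)+\lambda(a-w)=\nu(a)-\nu(w)$ has norm at most $l|a-w|=\frac\lambda2|a-w|$, so the round is always accepted.

Now let $T\ge M^2$. Since $G(w)=\nu(w)$, we have $\lambda|w-\bar z|\le|\nu(w)|\le2l|w-\bar z|$. The first inequality gives $|a-\bar z|\le R$ in stage $0$, and each stage that does not fail passes this property on to the next. By Step 1, with probability at least $1/2$ no stage fails. Because $2^J\ge16n\ge16l^2/\lambda^2$, the final point then satisfies
\[
|a-\bar z|\le2^{-J}\frac{2l}\lambda|w-\bar z|\le\frac\lambda{8l}|w-\bar z| .
\]
It follows that $|a-w|\ge|w-\bar z|/2$ and $|G(a)|\le2l|a-\bar z|\le\frac\lambda4|w-\bar z|\le\frac\lambda2|a-w|$, as required.

\textbf{Step 3: Convergence analysis.} If $T\ge M^2$, then $T\ge m/(18J)$ and $\mu/\lambda=\sqrt T/(M\kappa)$. If $T<M^2$, then $m<9JM^2$ and $\mu/\lambda=1/(2\kappa)$. In both cases,
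\[
\frac\mu\lambda\ge\frac{\sqrt m}{6000\,J^{3/2}\kappa}.
\]
Let $\delta=\frac12\min\{\mu/\lambda,3/8\}$. By Step 2 and Lemma~\ref{lem:hpe}, each round multiplies $\bE|w-z^*|^2$ by at most $1-\delta$. A round takes at most $2J+1$ epochs, so
\[
\bE|\hat z-z^*|^2\le(1-\delta)^{\lfloor K/(2J+1)\rfloor}|z_0-z^*|^2\le2e^{-\delta K/(2J+1)}|z_0-z^*|^2 .
\]
This is the stated bound, as $J=O(\log(2n))$. Finally, an epoch uses either $n$ or $2T\le n$ queries.\qed

\section{Analysis of the Hard Instance}
\label{app:lower}
This appendix proves Theorem~\ref{thm:lower}. We define a random game jointly with its permutations, and then show that the game is admissible, that the permutations form an $H$-attack, and that the learner advances slowly. By translation, we take $z_0=0$.

Let $C_1\ge1$ be the absolute constant in \eqref{eq:hess} below, and let $C_0$ be a sufficiently large absolute constant. Set
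\[
W=\lceil C_0\Lambda\rceil,\quad L=4KW-1,\quad\theta=\frac1{8\sqrt{W\neff}},\quad\Gamma=3\sqrt W,\quad\gamma=\frac l{24C_1\Gamma}.
\]
Put $\eta=\theta$ if $H\ge W$, and $\eta=0$ otherwise. Define $q\in(0,1)$ by
\begin{equation}
\label{eq:q}
\gamma\theta\,(q^{-1}-q)=\tfrac54\mu .
\end{equation}
Since $2\log(1/q)\le q^{-1}-q$, we have
\begin{equation}
\label{eq:qbound}
\log\frac1q\le\frac\mu{\gamma\theta}=\frac{576\,C_1W\sqrt{\neff}}\kappa .
\end{equation}
With $C$ large enough, the hypothesis of the theorem therefore ensures that $q\ge1/2$ and $\kappa\ge4$.

\subsection{Construction}
\textbf{The graph.} There are layers $j=0,\dots,L$, each a copy of $\{0,1\}^W$. The edges at \emph{level} $j\in[L]$ join the vertex $(b_1,\dots,b_W)$ of layer $j-1$ to the two vertices $(b_2,\dots,b_W,0)$ and $(b_2,\dots,b_W,1)$ of layer $j$. Every vertex thus has at most two incoming and two outgoing edges. Draw independent uniform bits $\beta_1,\dots,\beta_L$, and put $\beta_j=0$ for $j\le0$. The \emph{secret path} visits the vertex $u_j=(\beta_{j-W+1},\dots,\beta_j)$ of layer $j$. Its edge at level $j$ is denoted by $e_j$.

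\textbf{The permutations and the weights.} Draw $\tau_1,\dots,\tau_K$ independently from $U$, and independently of $\beta$. Split every epoch into two halves, which gives \emph{phases} $p=1,\dots,2K$. Let $\sigma_p\in\{\pm1\}^n$ equal $+1$ exactly on the components served in phase $p$, and let $I_p=\{(p-1)W+1,\dots,pW\}$. For every edge $e$, draw an independent Gaussian vector $\zeta_e\in\bR^n$ with mean zero and covariance $I-\one\one^\top/n$. Its coordinates sum to zero. Define the weight vectors
\begin{equation}
\label{eq:weights}
s_e=\begin{cases}
\zeta_e+\theta\one-\eta\sigma_p&\text{if }e=e_j\text{ with }j\in I_p,\ p\le2K,\\
\zeta_e+\theta\one&\text{if }e=e_j\text{ with }j>2KW,\\
\zeta_e&\text{otherwise.}
\end{cases}
\end{equation}
The average of $s_e(1),\dots,s_e(n)$ is exactly $\theta$ on the secret path and exactly zero elsewhere. Let $S_{j,i}$ be the $2^W\times2^W$ matrix whose entry $(u,u')$ is $s_e(i)$ if $e=(u,u')$ is an edge at level $j$, and zero otherwise.

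We call $\mathcal D=(\beta,(s_e)_e)$ the \emph{data}, and say that it is \emph{bounded} if $|s_e(i)|\le\Gamma$ for all $e$ and $i$. The shifts in \eqref{eq:weights} are at most $1$ in each coordinate, so a Gaussian tail bound gives, for large $C_0$,
\begin{equation}
\label{eq:bounded}
\bP(\mathcal D\text{ is not bounded})\le2^{W+1}Ln\cdot2e^{-2W}\le1/10 .
\end{equation}

\textbf{The components.} Fix a smooth $\chi:\bR\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let $g(t)=t\,\chi(\kappa|t|)$, applied to vectors coordinatewise. For $v,v'\in\bR^{2^W}$, put $\xi(v)=\chi(|v|/4)$ and
\[
\Psi_S(v,v')=\xi(v)\,\xi(v')\,\big[v^\top Sv'-g(v)^\top Sg(v')\big].
\]
Let $h$ be the Huber function, given by $h(t)=t^2/2$ for $|t|\le2/\kappa$ and $h(t)=2|t|/\kappa-2/\kappa^2$ otherwise, and put
\[
\rho(v)=\sum_uh(v_u)+\max\{|v|-2,0\}^2 .
\]
The variable is $z=(z^0,\dots,z^L)$ with $z^j\in\bR^{2^W}$, so the dimension is $4KW2^W\le(\kappa nKQ)^C$. The even layers form $x$ and the odd layers form $y$. Writing $v^j=z^j/q^j$, we define
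\begin{align}
f_i(z)={}&\sum_{j=0}^L(-1)^j\Big[\frac\mu2|z^j|^2+\frac l8\,q^{2j}\rho(v^j)\Big]
+\gamma\sum_{j=1}^L(-1)^{j-1}q^{2j-1}\Psi_{S_{j,i}}(v^{j-1},v^j)\nonumber\\
&+(-1)^L\frac{\gamma\theta q}2|z^L|^2-\frac{\gamma\theta}q\,z^0_{u_0}.
\label{eq:fi}
\end{align}
Only the terms containing $\Psi$ depend on the data. We say that $z$ \emph{activates} the vertex $u$ of layer $j$ if $|v^j|<8$ and $|v^j_u|>1/\kappa$.

\subsection{Properties of the Game}
\begin{lemma}
\label{lem:game}
The functions \eqref{eq:fi} have the following properties.
\begin{enumerate}
\item[(a)] A point activates at most $64\kappa^2$ vertices in each layer. If it activates neither endpoint of an edge $e$, then the value and gradient of every $f_i$ at that point do not depend on $s_e$.
\item[(b)] If $\mathcal D$ is bounded, then every $f_i$ is $l$-smooth and $\mu$-SC-SC.
\item[(c)] If $\mathcal D$ is bounded, then layer $j$ of $z^*$ is $q^j\mathbf e_{u_j}$, where $\mathbf e_u$ denotes a standard basis vector.
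\end{enumerate}
\end{lemma}
\begin{proof}
(a) The count is immediate. For $e=(u,u')$ at level $j$, write $v=v^{j-1}$ and $v'=v^j$. The coefficient of $s_e(i)$ in $f_i$ is a constant multiple of
\[
\xi(v)\,\xi(v')\,[v_uv'_{u'}-g(v_u)g(v'_{u'})].
\]
If $|v|\ge8$ or $|v'|\ge8$, one of the cutoffs vanishes together with its gradient. Otherwise $|v_u|,|v'_{u'}|\le1/\kappa$, and the bracket vanishes together with its gradient.

(b) We have $|g(t)|\le\min\{|t|,2/\kappa\}$, $|g'|\le C$ and $|g''(t)|\le C\kappa\,1\{|t|<2/\kappa\}$. The first two derivatives of $\xi$ are bounded in norm by an absolute constant and vanish for $|v|\le4$. Each matrix $S=S_{j,i}$ has two entries per row and column that can be nonzero, so $|S|\le2\Gamma$.

Let $A(v,v')=v^\top Sv'-g(v)^\top Sg(v')$. For $|v|,|v'|\le8$, the value, the gradient and the mixed second derivative of $A$ are bounded in norm by $C\Gamma$. Moreover,
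\[
\nabla^2_{vv}A=-\mathrm{diag}\big(g''(v_u)\,(Sg(v'))_u\big),\qquad|(Sg(v'))_u|\le4\Gamma/\kappa ,
\]
and likewise for $v'$. Put $D(v)=\mathrm{diag}(1\{|v_u|<2/\kappa\})+1\{|v|>4\}\,I$. By the product rule, there is an absolute constant $C_1\ge1$ such that, everywhere,
\begin{equation}
\label{eq:hess}
|\nabla^2\Psi_S|\le C_1\Gamma,\qquad\pm\nabla^2_{vv}\Psi_S\preceq C_1\Gamma D(v),\qquad\pm\nabla^2_{v'v'}\Psi_S\preceq C_1\Gamma D(v').
\end{equation}
The function $\rho$ has a Lipschitz gradient, and $D(v)\preceq\nabla^2\rho(v)\preceq3I$ almost everywhere. As $f_i$ has a Lipschitz gradient, it suffices to check Hessian bounds almost everywhere.

Layer $j$ occurs in at most two of the terms $\Psi$. After rescaling, their second derivatives in $z^j$ carry factors $\gamma q$ and $\gamma/q$. Since $\gamma(q+1/q)C_1\Gamma\le l/8$, the term containing $\rho$ dominates them, and $(-1)^j\nabla^2_{z^jz^j}f_i\succeq\mu I$. Distinct layers of equal parity do not interact, so $f_i$ is $\mu$-SC-SC.

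Each rescaled term $\Psi$ has Hessian norm at most $\gamma C_1\Gamma/q\le l/12$, and terms whose levels have equal parity involve disjoint variables. Hence
\[
|\nabla^2f_i|\le\mu+\frac{3l}8+\frac l6+\gamma\theta\le\frac l4+\frac{3l}8+\frac l6+\frac l{24}\le l .
\]

(c) Since $\Psi_S$ is linear in $S$, the average $F$ is given by \eqref{eq:fi} with $S_{j,i}$ replaced by $\theta\,\mathbf e_{u_{j-1}}\mathbf e_{u_j}^\top$. Near the proposed point we have $\xi(v^j)=1$ and $g(v^j_{u_j})=0$, so the term at level $j$ equals $(-1)^{j-1}\gamma\theta z^{j-1}_{u_{j-1}}z^j_{u_j}$. Also $\nabla\rho(\mathbf e_u)=(2/\kappa)\mathbf e_u$. At the proposed point, therefore,
\[
(-1)^j\nabla_{z^j}F=\Big[\mu q^j+\frac\mu4q^j+\gamma\theta\,(q^{j+1}-q^{j-1})\Big]\mathbf e_{u_j}.
\]
This includes $j=0$ and $j=L$, where the last two terms of \eqref{eq:fi} replace the missing neighbors. The bracket is zero by \eqref{eq:q}.
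\end{proof}

\subsection{The Entropy Cost of the Attack}
We generated the data from the permutations. The adversary proceeds in the opposite direction: given $\mathcal D$, it samples the permutations from their conditional law.
\begin{lemma}
\label{lem:legal}
Given $\mathcal D$, the permutations $\tau_1,\dots,\tau_K$ are independent. With probability at least $9/10$ over $\mathcal D$, their conditional laws satisfy $\KL(P_k\|U)\le H$ for all $k$.
\end{lemma}
\begin{proof}
If $\eta=0$, the permutations are independent of $\mathcal D$ and $P_k=U$. So let $\eta=\theta$ and $H\ge W$, and condition on $\beta$. Let $Z_k$ consist of the $2W$ vectors $s_{e_j}$ with $j\in I_{2k-1}\cup I_{2k}$. The pairs $(\tau_k,Z_k)$ and the remaining weights are mutually independent. This proves the first claim and shows that $P_k$ is the law of $\tau_k$ given $Z_k$.

Take as a reference the law that $Z_k$ would have for $\eta=0$. Let $\ell_\tau$ be the density of $Z_k$, given $\tau_k=\tau$, with respect to this reference, and let $\bar\ell$ be the average of $\ell_\tau$ over $\Sn$. Each shift $\eta\sigma_p$ has squared norm $\theta^2n$ and lies in $\one^\perp$, where $\zeta_e$ is a standard Gaussian. The second moment of $\ell_\tau$ under the reference is therefore $\exp(2W\theta^2n)$. Under the actual joint law of $(\tau_k,Z_k)$, we obtain
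\[
\bE[\ell_{\tau_k}]=e^{2W\theta^2n},\qquad\bE[1/\bar\ell\,]=1 .
\]
By Bayes' rule, $\KL(P_k\|U)=\bE[\log(\ell_{\tau_k}/\bar\ell)\mid Z_k]$. Jensen's inequality and the Cauchy--Schwarz inequality give
\[
\bE\,e^{\KL(P_k\|U)/2}\le\bE\sqrt{\ell_{\tau_k}/\bar\ell}\le e^{W\theta^2n}.
\]
Now $W\theta^2n=n/(64\neff)\le(1+H)/64\le H/4$. By Markov's inequality, $\bP(\KL(P_k\|U)>H)\le e^{-H/4}\le e^{-W/4}$. A union bound over $k$ completes the proof for large $C_0$.
\end{proof}

\subsection{The Progress of the Learner}
Run the learner on the random game with the permutations $\tau_1,\dots,\tau_K$. If its behavior is unspecified on some sequence of answers, extend it arbitrarily within its buffer and query limits. We count $\hat z$ as one more query, made in phase $2K$. A query in phase $p$ is \emph{early} if it activates the vertex $u_j$ of layer $j$ for some $j\ge pW$.
\begin{lemma}
\label{lem:progress}
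With probability at least $9/10$, no query is early.
\end{lemma}
\begin{proof}
Fix $p$ and let $E$ be the event that the first early query occurs in phase $p$. We compare the actual experiment $\bP$ with a \emph{null experiment} $\bP_0$. It is defined in the same way, except that $s_{e_j}=\zeta_{e_j}$ for all $j>(p-1)W$.

\textbf{Step 1: The null experiment.} Under $\bP_0$, the weights, the permutations and the learner's coins are jointly independent of the bits $\beta_j$ with $j>(p-1)W$. Hence so are the queries. For $j\ge pW$, the vertex $u_j$ consists of $W$ of these bits. Lemma~\ref{lem:game}(a) gives
\begin{equation}
\label{eq:null}
\bP_0(E)\le(Q+1)(L+1)\cdot64\kappa^2\,2^{-W}.
\end{equation}

\textbf{Step 2: What the event depends on.} Let $\mathcal F$ consist of $\beta$, the permutations, the learner's coins, and all vectors $\zeta_e$ other than $\zeta_{e_j}$ with $j\in I_p$. Given $\mathcal F$, these $W$ omitted vectors are independent and have their original Gaussian law.

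The edge $e_j$ has its endpoints in layers $j-1$ and $j$. By Lemma~\ref{lem:game}(a), the answer to a query that is not early has two properties. If the query precedes phase $p$, the answer does not depend on any $s_{e_j}$ with $j>(p-1)W$. If it is made in phase $p$, the answer does not depend on any $s_{e_j}$ with $j>pW$.

By induction over the queries, $\mathcal F$ therefore determines whether an early query precedes phase $p$. If none does, $\mathcal F$ also determines the run up to the start of phase $p$. Both statements hold with the same outcome in the two experiments. If an early query precedes phase $p$, then $E$ occurs in neither experiment. Otherwise, let $V$ be the set of components that are served in phase $p$ or are in the buffer when it starts. This set is determined by $\mathcal F$ and has at most $n/2+B\le3n/4$ elements. Only components in $V$ can be queried during the phase. Thus the indicator of $E$ is the same function, in both experiments, of $\mathcal F$ and
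\[
X=\big(s_{e_j}|_V\big)_{j\in I_p}.
\]

\textbf{Step 3: Change of measure.} Given $\mathcal F$, the array $X$ consists of $W$ independent Gaussian vectors. In both experiments their covariance is $\Sigma=I-\one\one^\top/n$ on $\bR^V$, whose smallest eigenvalue is $1-|V|/n\ge1/4$. Their mean is zero under $\bP_0$ and $\Delta=(\theta\one-\eta\sigma_p)|_V$ under $\bP$.

If $\eta=\theta$, then $\Delta$ vanishes on the components served in phase $p$ and equals $2\theta$ on at most $B$ others. Hence $\Delta^\top\Sigma^{-1}\Delta\le16\theta^2B\le1/4$. If $\eta=0$, then $n/\neff\le1+H\le2W$, so $\Delta^\top\Sigma^{-1}\Delta\le3\theta^2n\le1/4$. In either case, the likelihood ratio of $X$ has second moment $\exp(W\Delta^\top\Sigma^{-1}\Delta)\le e^{W/4}$ under $\bP_0(\cdot\mid\mathcal F)$. The Cauchy--Schwarz inequality yields
\[
\bP(E\mid\mathcal F)\le\sqrt{e^{W/4}\,\bP_0(E\mid\mathcal F)} .
\]
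The law of $\mathcal F$ is the same in both experiments. We average using Jensen's inequality, insert \eqref{eq:null}, and sum over the phases:
\[
\bP(\text{some query is early})\le2K\sqrt{256\,\kappa^2(Q+1)KW\,(e^{1/4}/2)^W}.
\]
Since $e^{1/4}/2<2/3$ and $W\ge C_0\log(\kappa nKQ)$, this is at most $1/10$ for large $C_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
By \eqref{eq:bounded} and Lemmas~\ref{lem:legal} and~\ref{lem:progress}, the following hold together with probability at least $7/10$: the data is bounded, all conditional laws $P_k$ satisfy \eqref{eq:budget}, and no query is early. The first two properties depend only on $\mathcal D$. We can therefore fix a value of $\mathcal D$ that has both, and for which the conditional probability of no early query is at least $2/3$.

By Lemma~\ref{lem:game}(b), this value defines admissible components. Drawing $\tau_k\sim P_k$ independently is an $H$-attack. Since the learner's coins are independent of the data and the permutations, this attack reproduces the conditional law of the run.

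Suppose that no query is early. Then $\hat z$ does not activate $u_j$ in any layer $j\ge2KW$. In such a layer, either $|\hat z^j|\ge8q^j$ or $|\hat z^j_{u_j}|\le q^j/\kappa\le q^j/4$. In both cases, $|\hat z^j-q^j\mathbf e_{u_j}|\ge\frac34q^j$. Using Lemma~\ref{lem:game}(c) and $L+1=4KW$, we obtain
\[
|\hat z-z^*|^2\ge\frac9{16}\,q^{4KW}\sum_{j=0}^{2KW-1}q^{2j}\ge\frac9{32}\,q^{4KW}|z^*|^2 .
\]
Hence $|\hat z-z^*|\ge\frac12q^{2KW}|z_0-z^*|$. By \eqref{eq:qbound},
\[
2KW\log\frac1q\le1152\,C_1W^2\,\frac{\sqrt{\neff}}\kappa\,K ,
\]
and $W=O(\Lambda)$ completes the proof.\qed

\section{Literature Review}
\label{app:lit}
Most of the theory of sampling without replacement fixes the algorithm and studies its rate. For minimization, this includes the upper bounds of \citet{NJN19} and \citet{Liu26}, and the lower bounds of \citet{SS20}, \citet{CLY23} and \citet{KCY25}. These lower bounds concern SGD, and do not constrain an optimizer that changes its update rule in response to an attack. For games, the analysis of \citet{DSM22} was followed by results on nonconvex-P\L{} objectives \citep{CY23}, shuffled extragradient \citep{EVL24,CYK24}, its variance-reduced form \citep{Med25}, and the bias of constant step-sizes \citep{EVV26}. Data ordering attacks were introduced by \citet{Shu21}, and the AS model is due to \citet{DSM22}. Orders that lie between random and adversarial have been studied for streaming quantile estimation by \citet{GM09}, with a different restriction on the adversary.

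The outer structure of DPPM is standard. Variance reduction \citep{JZ13} inside a proximal loop appears in \citet{PB16} and, with an extragradient correction, in \citet{CJST19}. The acceptance test is that of \citet{SoSv99}. Case (ii) of Lemma~\ref{lem:stage} follows the observation of \citet{Sha16} that a short prefix of a random permutation is nearly as good as independent samples, and case (iii) adapts \citet{NJN19}. The replay branch is a direct use of these known ideas, and its rate $\kappa/\sqrt B$ parallels the rates for distributed saddle-point problems under statistical similarity \citep{Bez21}. Subsampling a source of high entropy is a familiar device in randomness extraction \citep{NZ96}. What we add on the algorithmic side is its combination with the inequality of \citep{CLL06,BCLM11}, which yields the sharp dependence on $H$, and the resulting optimal rate under RR.

Lower bounds based on chains with a geometrically decaying solution are classical \citep{Nes04}. Splitting a chain between two parties \citep{AS15,Bez21} already gives the case $\neff=1$ for methods that obey a span condition. Flattening the terms of a chain near the origin, in order to handle arbitrary randomized methods, is an idea of \citet{WS16}. The finite-sum constructions of \citet{WS16} and \citet{HXZ24} place each link of a chain in few components. If a link is held by a fraction $\delta$ of the $l$-smooth components, its strength in $F$ is about $\delta l$, while moving its holders to one half of an epoch costs about $\delta n$ nats. This route leads to $\kappa H/n$ epochs. The weights \eqref{eq:weights} instead obtain strength about $\theta l$ at a cost of about $\theta^2n$ nats, which leads to $\kappa\sqrt{H/n}$. The search problem that they pose to the learner is analogous to sequential decoding of a convolutional code over a channel that is too noisy for its rate \citep{JB67}, although the proof uses no result from that theory.

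\end{document}
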